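# Abstract Segments in Compositions of Simplex ISL Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A simplex Input Strictly Local (ISL₂) function makes one change after one symbol of context. This paper asks how many abstract segments, which occur only in intermediate forms, are needed to build a local map out of such functions. Over an alphabet of $n\ge 2$ segments there are two very different answers. If insertion and deletion are both allowed, none are needed: single-segment insertions and deletions generate every composition of left-context ISL functions, whatever its window sizes and intermediate alphabets. If either is forbidden, length-preserving left-context ISL functions need between $n-1$ and $n+3$ abstract segments in the worst case. The lower bound holds already for ISL₂ functions, and the upper bound is independent of the window size. Thus the price of never inserting and deleting in the same derivation is a doubling of the inventory, up to an additive constant.

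## 1 Introduction

A rule-based phonology describes a complex map as an ordered sequence of simple processes (Chomsky and Halle, 1968). Many of these maps are Input Strictly Local (ISL; Chandlee, 2014). Hua and Jardine (2021) proposed the simplex ISL₂ functions as a model of a single process, and Wang and Jardine (2026) study how to recover two such processes from their composition. Wang and Jardine take both processes to be defined over one alphabet, and they name larger windows and longer compositions as directions for further work.

For longer compositions, the choice of alphabet matters. Consider a toy language in which the tones H and L are exchanged after an underlying H. The two changes interfere if they are simply ordered. The familiar remedy is a temporary symbol X.

(1) /HHLL/ → HHXL → HLXL → [HLHL]

Here L becomes X after H, then H becomes L after H, and finally X becomes H. We call a segment like X *abstract*, meaning that it is outside the alphabet of inputs and outputs. A learner never observes such segments, so it is natural to ask how many it may have to posit. The direct construction for a window of size $k$ uses one symbol per window, or on the order of $n^k$ symbols for an alphabet of size $n$.

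We show that no abstract segments are needed when $n\ge2$ (Theorem 1). The grammars that achieve this insert material and later remove it, in the manner of the Duke-of-York derivations of Pullum (1976). This is unavoidable. Without such derivations, an exchange rule on $n_0$ segments needs exactly $n_0-1$ abstract segments (Theorem 2). On the other hand, $n+3$ suffice for every length-preserving left-context ISL function, for every $k$ (Theorem 3).

Several earlier results are related. Lambert and Heinz (2023) characterize the total ISL functions algebraically and identify a subclass closed under composition. For changes with no context, one spare symbol is enough, as follows from Howie (1966). Boyle et al. (1990) and Bleak et al. (2021) decompose automorphisms of the one-sided shift into factors of finite order, but those factors are not restricted to one change or one symbol of context. Bridoux (2018) counts the extra cells, rather than extra symbols, needed to sequentialize a finite automata network.

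The closest analogue of our doubling result is due to Crespi Reghizzi and San Pietro (2012). They show that every regular language is a letter-to-letter image of a strictly locally testable language over an alphabet of twice the size, and that the factor two is optimal. Their annotated string only has to exist. Ours must be computed from the input, and then turned into the output, by single changes that see only to the left. To our knowledge, the number of abstract segments needed for this has not been studied.

Sections 2 and 3 give notation and definitions. Section 4 treats insertion and deletion. Section 5 proves the lower bound for substitutions. Section 6 sets up the construction for the upper bound, and Section 7 proves it correct. Section 8 discusses the results.

## 2 Preliminaries

All alphabets are finite, and all functions are total. Throughout, $\Sigma$ is an alphabet of size $n\ge2$. The empty string is $\lambda$, and $x_i$ is the $i$th symbol of $x$. We write $\mathrm{suff}_k(x)$ for the last $k$ symbols of $x$, or for $x$ itself if $|x|<k$. Every string is regarded as preceded by a boundary $\rtimes$, which is never rewritten. A *run* of a symbol is a maximal block of consecutive occurrences of it.

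## 3 Function Classes

A function is ISL$_k$ if it is computed by a subsequential transducer whose state is the last $k-1$ input symbols. We mostly consider those with no initial or final output.

**Definition 1 (Left-ISL).** The *window* of $x$ at position $i$ is $u_i=\mathrm{suff}_k(x_1\cdots x_i)$. A function $f$ is *left-ISL$_k$* if there is a map $\varphi$ from windows to strings such that
$$f(x_1\cdots x_m)=\varphi(u_1)\cdots\varphi(u_m)$$
for every input. It is *left-ISL* if it is left-ISL$_k$ for some $k$.

Such a function preserves length exactly when every $\varphi(u)$ is a single symbol.

**Definition 2 (Simplex ISL₂ function; Hua and Jardine, 2021).** Let $\tau\in\Gamma$, $w\in\Gamma^*\setminus\{\tau\}$ and $e\in\Gamma\cup\{\rtimes\}$. The simplex ISL₂ function, or *rule*, $[\tau\to w\,/\,e]$ simultaneously replaces by $w$ every $\tau$ that immediately follows $e$ in its input. It is a *substitution* if $|w|=1$, a *deletion* if $w=\lambda$, and an *insertion* if $w$ is $\tau\sigma$ or $\sigma\tau$ for some $\sigma\in\Gamma$.

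**Definition 3 (Cascade).** A *cascade over* $\Gamma\supseteq\Sigma$ is a finite sequence of rules over $\Gamma$, applied in order. A rule may occur more than once. The cascade *computes* $f:\Sigma^*\to\Sigma^*$ if it maps each $x\in\Sigma^*$ to $f(x)$. Its *abstract segments* are the elements of $\Gamma\setminus\Sigma$.

Unconditioned changes are not rules in this sense, but they can be simulated.

**Lemma 1.** Let $c,d\in\Gamma$ be distinct.

1. A cascade of substitutions over $\Gamma$ replaces every $c$ by $d$.
2. A cascade of insertions and deletions over $\Gamma$ replaces every $c$ by $cd$.

*Proof.* (1) Apply $[c\to d/c]$. Only the first $c$ of each run remains. Then apply $[c\to d/e]$ for every $e\ne c$, including $\rtimes$.

(2) The rules $[c\to cc/e]$ for $e\neq c$ turn each run $c^r$ into $c^{r+1}$. The rule $[c\to cd/c]$ turns this into $c(cd)^r$, and $[c\to\lambda/c]$ leaves $(cd)^r$. □

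## 4 Composition of Insertions and Deletions

### 4.1 Computing on codes

Fix distinct $a,b\in\Sigma$. We encode a sequence of nonnegative integers, called *entries*, as
$$\langle i_1\cdots i_m\rangle=b\;a^{i_1}b\;\cdots\;a^{i_m}b .$$
A function $g$ on strings over a finite set of entries is *realizable* if some cascade of insertions and deletions over $\{a,b\}$ maps every $\langle v\rangle$ to $\langle g(v)\rangle$. Realizable functions are closed under composition. We start from seven operations.

| Name | Cascade | Effect on entries |
|---|---|---|
| dec | $[a\to\lambda/b]$ | subtracts 1 from each positive entry |
| inc | $[b\to ab/a]$, $[b\to ab/b]$ | adds 1 to each entry |
| del | $[b\to\lambda/b]$ | deletes each 0 |
| pad | $[b\to bb/a]$ | inserts 0 after each positive entry |
| dup | $[b\to bb/b]$ | doubles each 0 |
| tag | $[b\to ba/b]$, inc, dec | adds 1 to each entry that follows a 0 |
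| first | $[b\to ba/\rtimes]$, inc, dec | adds 1 to the first entry, if any |

In the last two rows, the initial rule may leave a stray $a$ at the end of the string. The sequence inc, dec removes it and leaves the entries unchanged.

**Example 1.** The first rule of tag maps $\langle0\,2\,0\rangle=b\,b\,aab\,b$ to $b\,b\,aaab\,b\,a$. Then inc gives $b\,ab\,aaaab\,ab\,a$, and dec gives $\langle0\,3\,0\rangle$.

**Lemma 2.** Every left-ISL function between finite alphabets of entries is realizable.

*Proof.* We proceed in five steps.

*Appending.* Suppose all entries are positive, and let $M\ge1$. The operations pad and dup replace each entry $i$ by the block $(i,0,0)$. Then tag and first turn every block into $(i+1,0,1)$. A further $M$ applications of tag give $(i+1,0,M+1)$. Finally dec and del leave $(i,M)$. So we can append $M$ after every entry.

*Renaming.* Let $\rho$ be any map from a finite set of entries to entries. After inc, we may assume that its domain is $\{1,\dots,m\}$. Append $m+1$ after every entry. For $j=1,\dots,m$, apply dec once, tag $\rho(j)$ times, and del.

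After dec in round $j$, the zeros are exactly the original entries $j$, since every appended entry is at least $m+1-j\ge1$. The round therefore adds $\rho(j)$ to the entries appended to these, and deletes the originals. After all rounds, each original $j$ has been replaced by $1+\rho(j)$. One more dec realizes $\rho$. From now on we may use arbitrary finite alphabets as entries.

*Erasing and substituting.* To erase a letter, rename it to $0$ and the other letters to distinct positive numbers, apply del, and rename back. To realize $[\tau\to\sigma/e]$ for letters $\tau,\sigma,e$, rename $e$ to $0$ and the other letters to $2,4,6,\dots$, and apply tag. Each entry now records its letter and whether it followed $e$, so a renaming completes the rule.

*Computing windows.* Treat each nonempty string of length at most $k$ as a letter. Suppose each position $i$ holds $\mathrm{suff}_{j-1}(x_1\cdots x_i)$, where $2\le j\le k$. Take each string $cv$ of length $j$ in turn, where $c$ is its first symbol, and let $e$ be its prefix of length $j-1$. Apply the substitution $[v\to cv/e]$, and then $[v\to cv/de]$ for every input symbol $d$.

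These rules update exactly the positions at which $cv$ ends. Indeed, the left neighbor of such a position either holds $e$ when the first rule applies, or already holds some $de$ and keeps it. After the rounds $j=2,\dots,k$, position $i$ holds $u_i$.

*Writing the output.* Append a fresh letter $\square$ repeatedly, until each $u_i$ is followed by at least $\max_u|\varphi(u)|$ copies. For each window $u$ with $\varphi(u)\neq\lambda$, apply $[\square\to(u,1)/u]$. Then apply $[\square\to(u,j+1)/(u,j)]$ for $j=1,\dots,|\varphi(u)|-1$. Erase the windows and the remaining copies of $\square$, and rename $(u,j)$ to the $j$th symbol of $\varphi(u)$. □

### 4.2 Eliminating abstract segments

It remains to enter and leave the code, although the input and output may use every segment of $\Sigma$.

**Theorem 1.** Let $f:\Sigma^*\to\Sigma^*$ be a composition of left-ISL functions, with arbitrary window sizes and intermediate alphabets. Then $f$ is computed by a cascade of insertions and deletions with no abstract segments.

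*Proof.* Both $f$ and every cascade fix $\lambda$, so consider nonempty inputs. Write $\Sigma=\{c_0,\dots,c_{n-1}\}$ with $c_0=b$ and $c_1=a$.

To encode, apply $[b\to bb/\rtimes]$ and then $[c\to bc/\rtimes]$ for each $c\ne b$. This prefixes exactly one $b$. Using Lemma 1, replace $a$ by $ab$. For each $i\ge2$, replace $c_i$ by $c_ib$, and then replace $c_i$ by $c_ia$ a total of $i$ times. Every $c_i$ with $i\geq 2$ has now become $c_ia^ib$ and follows a $b$. Delete these symbols with $[c_i\to\lambda/b]$. The input $c_{i_1}\cdots c_{i_m}$ has become $\langle i_1\cdots i_m\rangle$.

Next apply Lemma 2 to each factor of $f$. Rename the resulting entries so that $b$ is represented by $n-2$, $a$ by $n-1$, and $c_i$ by $i-2$ for $i\ge2$.

To decode, apply $[b\to c_ib/b]$ followed by dec, for $i=2,\dots,n-1$ in order. At the start of round $i$ the zero entries are exactly those representing $c_i$, and they become blocks $c_ib$. After all rounds, the initial $b$ is followed by one block per output segment. This block is $b$ for the segment $b$, and $cb$ for any other segment $c$. Apply $[b\to\lambda/c]$ once for each $c\ne b$, and finally $[b\to\lambda/\rtimes]$. □

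Every rule is itself left-ISL, which gives the following.

**Corollary 1.** The simplex ISL₂ functions over $\Sigma$ and the left-ISL functions over $\Sigma$ generate the same monoid. It is finitely generated, by the $2n^2(n+1)$ insertions and deletions.

**Remark 1.** One additional process removes the restriction to left contexts. Every ISL function has the form $v\mapsto g(v\#)$, where $g$ is left-ISL and $\#$ is a fresh end marker. The initial output is attached to the first position, and the final output to $\#$. On codes, inc followed by the doubling of a word-final $b$ appends a fresh entry $0$. With this one word-final insertion, Theorem 1 therefore holds for every composition $f:\Sigma^*\to\Sigma^*$ of ISL functions with $f(\lambda)=\lambda$.

## 5 Composition of Substitutions

Now let $f$ preserve length, and suppose that no derivation of a cascade for $f$ contains both a lengthening step and a shortening step. Then no step changes length. Rules other than substitutions never apply, and can be removed. This motivates the following measure.

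**Definition 4.** For a length-preserving left-ISL function $f:\Sigma^*\to\Sigma^*$, let $\mathrm{abs}(f)$ be the least number of abstract segments in a cascade of substitutions that computes $f$.

**Remark 2.** After at most $N$ substitutions, the symbol at a position $i>N$ is a function of the input symbols at positions $i-N,\dots,i$, and this function does not depend on $i$. This follows by induction on the number of rules. In particular, cascades of substitutions compute only length-preserving left-ISL functions.

**Definition 5 (Difference function).** Let $\Sigma_0=A\times\mathbb Z_p$ be a nonempty subset of $\Sigma$, with $p\ge2$. Call $h$ the *level* of $(\alpha,h)$. The *difference function* on $\Sigma_0$ replaces $(\alpha,h)$ by $(\alpha,h-h')$ whenever the preceding input segment is in $\Sigma_0$ and has level $h'$. It changes nothing else.

This function is left-ISL₂. It is injective, since its input can be recovered from left to right. For $p=2$ it is the exchange rule that reverses a binary feature after a segment with the positive value, as in (1).

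**Theorem 2.** Let $f$ be the difference function on $\Sigma_0$, and let $n_0=|\Sigma_0|$. Then $\mathrm{abs}(f)\ge n_0-1$, with equality if $p=2$.

*Proof.* Suppose $N$ substitutions over $\Gamma$ compute $f$, with $|\Gamma|\le n+n_0-2$. Let $g_t:\Sigma^*\to\Gamma^*$ be the composition of the first $t$ rules. Each $g_t$ preserves lengths and prefixes, and is injective because $f$ is.

Call $x,x'\in\Sigma_0^*$ *$t$-close* if $g_t(x)$ and $g_t(x')$ have a common suffix of length $N+1$. Their *discrepancy* is the level of the last segment of $x$ minus that of $x'$. A $0$-close pair has discrepancy $0$. The pair $(\alpha,1)^{N+2}$, $(\alpha,0)^{N+2}$ is $N$-close and has discrepancy $1$. We reach a contradiction by showing that, for $t\geq1$, every $t$-close pair extends to a $(t-1)$-close pair with the same discrepancy.

Let $x,x'$ be $t$-close, and let $\sigma$ be the symbol written by rule $t$. As $c$ ranges over $\Sigma$, the last symbol of $g_t(xc)$ takes $n$ distinct values, by injectivity. The same is true for $x'$. The two sets of values share at least
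$$2n-|\Gamma|\ \ge\ (n-n_0)+2$$
symbols. At most $n-n_0$ of these come from some $c\notin\Sigma_0$. So there are $c\in\Sigma_0$ and $c'\in\Sigma$ such that $g_t(xc)$ and $g_t(x'c')$ end in the same symbol, and this symbol is not $\sigma$.

These two images again share their last $N+1$ symbols. By Remark 2, applied to the remaining rules, $f(xc)$ and $f(x'c')$ end in the same symbol. Hence $c'\in\Sigma_0$, and the last change of level in $xc$ equals that in $x'c'$. Thus $xc,x'c'$ is a $t$-close pair with the same discrepancy.

After $N+1$ such extensions, the common suffix of length $N+1$ contains no $\sigma$. Rule $t$ changed none of these positions, so the pair is $(t-1)$-close. This proves the lower bound.

Now let $p=2$. Write $\bar s$ for $s$ with its level reversed, and fix $r\in\Sigma_0$ of level $1$. Introduce an abstract copy $s'$ of each $s\in\Sigma_0\setminus\{r\}$. Call the segments of level $1$ and their copies *high*.

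For each $s\in\Sigma_0\setminus\{r\}$ in turn, apply $[s\to s'/e]$ for all high $e$, taking $e=s$ first if $s$ is high. This primes exactly the occurrences of $s$ that must change, and does not affect which positions are high. Next apply $[r\to\bar r/r]$, followed by $[r\to\bar r/e]$ for the other high $e$. Finally replace each $s'$ by $\bar s$, using Lemma 1. This computes $f$ with $n_0-1$ abstract segments. □

## 6 Construction

For the upper bound, fix a length-preserving left-ISL$_k$ function $f:\Sigma^*\to\Sigma^*$ with window map $\varphi$. For an input $x$, write $y_i=\varphi(u_i)$. Let $\Sigma'$ be a primed copy of $\Sigma$, and put
$$\Lambda=\Sigma\cup\Sigma',\qquad \Gamma=\Lambda\cup\{\star,\circ,\bullet\}.$$
All cascades in Sections 6 and 7 consist of substitutions over $\Gamma$, and so have $n+3$ abstract segments.

The difficulty is that writing $y_i$ destroys $x_i$, which later positions still need. We will let stretches of finished output alternate with stretches of raw input. Between a finished stretch and the next raw one we place a *bridge*. A bridge conveys its own outputs while gradually identifying the current window.

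### 6.1 Long contexts

A *pattern* is a string $p=p_0\cdots p_m$ over $\Lambda\cup\{\star\}$, except that $p_0$ may be $\rtimes$ when $m\ge1$. Occurrences of a pattern may overlap.

**Lemma 3.** For each pattern $p$, some cascade acts on every string over $\Lambda\cup\{\star\}$ by replacing the last symbol of each occurrence of $p$ with $\circ$.

*Proof.* Let $s_0,\dots,s_m$ alternate between $\circ$ and $\bullet$, with $s_m=\circ$. If $p_0=\rtimes$, set $s_0=\rtimes$ instead. Otherwise replace $p_0$ by $s_0$ everywhere.

Suppose $s_{j-1}$ marks exactly the ends of occurrences of $p_0\cdots p_{j-1}$. If $p_0=\dots=p_j$, the ends of $p_0\cdots p_j$ are the marked positions that follow marked positions, so apply $[s_{j-1}\to s_j/s_{j-1}]$. Otherwise no position ends both $p_0\cdots p_{j-1}$ and $p_0\cdots p_j$, so apply $[p_j\to s_j/s_{j-1}]$. In both cases, restore the remaining marks $s_{j-1}$ to $p_{j-1}$ by Lemma 1, unless $s_{j-1}=\rtimes$. The claim follows by induction on $j$. □

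**Lemma 4.**

1. Let $P$ be a finite set of patterns without $\star$, all ending in the same symbol $\tau$. Some cascade acts on $\Lambda^*$ by replacing the last symbol of each occurrence of a member of $P$ with $\star$.
2. Let $e\in\{\star,\rtimes\}$ and $D\geq1$, and let $\rho$ map the nonempty strings over $\Lambda$ of length at most $D$ into $\Lambda$. Some cascade acts on $(\Lambda\cup\{\star\})^*$ by simultaneously replacing the last symbol of each occurrence of $ev$ with $\rho(v)$, for all $v$ in the domain of $\rho$.

*Proof.* (1) Treat each $p\in P$ in turn. Its *variants* are obtained by replacing any subset of its nonfinal occurrences of $\tau$ with $\star$. Go through the variants in increasing order of their number of stars. For each, apply Lemma 3 and replace $\circ$ by $\star$.

A star always stands for $\tau$, so only correct positions are starred. Suppose the end of some original occurrence of $p$ is never starred. That occurrence can only gain stars. It cannot have exactly $j$ stars throughout the treatment of the variants with $j$ stars, for then it would be matched. By induction it has more than $j$ stars after this treatment, for every $j$. This is impossible for the largest $j$.

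(2) Treat the strings $v\in\Lambda^*$ with $|v|<D$ in decreasing order of length. For each, we apply the map $c\mapsto\rho(vc)$ to the symbols of $\Lambda$ that follow $ev$. The order ensures that the occurrences of $ev$ are still the original ones, and that no position is treated twice.

Mark the ends of $ev$ with $\circ$ by Lemma 3. If $ev=\rtimes$, use the boundary itself as the mark. With the mark as context, we can now perform any sequence of replacements $\tau\to\sigma$ within $\Lambda\cup\{\bullet\}$.

Such replacements realize any map $\Lambda\to\Lambda$ (cf. Howie, 1966). First merge each class of symbols with a common image into one of its members. Then move the classes to their images one at a time. If a destination is occupied by another class, first move that class to an unoccupied symbol, which exists because $\bullet$ is spare. Classes already placed are not disturbed, since their images are distinct. Finally, restore the marked symbols. □

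### 6.2 Bridges and drafts

Let $W$ be the set of all windows, that is, the nonempty strings over $\Sigma$ of length at most $k$. List them as $w_1,\dots,w_q$, so that windows with the same value under $\varphi$ are consecutive. Put $U_t=\{w_1,\dots,w_t\}$ for $0\le t\le q$. For $S\subseteq W$, put
$$S^+=\{\mathrm{suff}_k(uc)\mid u\in S,\ c\in\Sigma\}.$$
If the current window lies in $S$, the next one lies in $S^+$. The next lemma explains the factor two: with $2n$ symbols, one can convey an output and also reduce the uncertainty about the window.

**Lemma 5.** Let $0\le t\le q$, $s\ge2$ and $|S|\le s$. Then $S^+$ can be partitioned into parts with distinct names in $\Lambda$, such that $\varphi$ is constant on each part and each part is of one of two kinds:

1. it is contained in $U_t$, and its name is its (unprimed) value under $\varphi$;
2. it is disjoint from $U_t$, and has at most $s-1$ elements.

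*Proof.* Group $S^+$ into classes by the value of $\varphi$ and by membership in $U_t$. By the ordering of $W$, at most one value of $\varphi$ occurs both inside and outside $U_t$. So there are $r\le n+1$ nonempty classes.

Keep the classes inside $U_t$ whole. Cut each other class into as few parts of size at most $s-1$ as possible. A class of size $m$ gives at most $1+(m-1)/(s-1)$ parts. Since $|S^+|\le ns$, the number of parts is at most
$$r+\frac{ns-r}{s-1}\ \le\ n+1+\frac{ns-n-1}{s-1}\ =\ 2n+1-\frac1{s-1}.$$
It is therefore at most $2n=|\Lambda|$. The parts inside $U_t$ have distinct values under $\varphi$, so they can receive the required names. The other parts take unused names. □

Fix one such named partition for every $t$, $s$ and $S$.

**Definition 6 (Bridge).** The *$t$-bridge* of $x$ beginning at position $j$ is written as follows. It starts with the *header*
$$y_j'\;y_{j+1}\cdots y_{j+t}\;y_{j+t+1}'.$$
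Then set $S=W$. For $s=q,q-1,\dots,2$, move to the next position $i$, write the name of the part of $S^+$ containing $u_i$, and replace $S$ by that part.

At any point, including within the header, the bridge stops early if the string ends or if the next position has its window in $U_t$. In the second case it is *interrupted*. A bridge that does not stop early is *complete*.

At the end of a complete bridge, $S$ contains only the current window. Every bridge has length at most $B=2q+1$.

**Definition 7 (Draft).** A *draft* of $x$ is a string $z\in\Lambda^{|x|}$ divided into nonempty intervals. Each interval is *finished* ($z_i=y_i$ throughout), *raw* ($z_i=x_i'$ throughout), or a $t$-bridge for some $t$. We require that:

1. the first interval is finished;
2. each finished interval either ends the string, or has length at least $B$ and is followed by a bridge;
3. each bridge follows a finished interval, and each raw interval follows a complete bridge.

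In particular, an interval that follows a raw interval or an interrupted bridge is finished.

## 7 Correctness

We first show that drafts can be read locally. Below, "determines" means by one procedure that works for all drafts of all inputs.

**Lemma 6.** Let $z$ be a draft of $x$.

1. A bridge begins at $j$ if and only if $z_j$ is primed and immediately follows $B$ unprimed symbols.
2. Suppose a bridge begins at $j\le i$ and none begins at $j+1,\dots,i$. Then $z_j\cdots z_i$ determines $y_i$, whether $i$ is raw, and, if it is, $u_i$.
3. The string $\mathrm{suff}_{2B+k}(z_1\cdots z_i)$ determines whether $i$ is raw and, if it is, $u_i$.

*Proof.* (1) The condition is necessary by Definition 7. Conversely, suppose $z_j$ is primed and $j$ does not begin a bridge. Then $j-1$ is raw or lies in a bridge. In the first case $z_{j-1}$ is primed. In the second, that bridge begins with a primed symbol at one of $j-B,\dots,j-1$.

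(2) Suppose none of $z_{j+1},\dots,z_i$ is primed. Then $i$ lies in the header or in a finished interval. It is not raw, and $y_i$ is $z_i$ with any prime removed.

Otherwise the first such primed symbol ends the header, because an interrupted header is followed only by finished positions until the next bridge. Its distance from $j$ gives $t$. We can now follow the sets $S$ of Definition 6. Each symbol names the part containing the true window, and so gives the output at that position.

This remains true at a position that interrupts the bridge. That position is finished, and by Lemma 5 its output is the name of the part containing its window. We recognize the interruption because this part lies in $U_t$. All later positions up to $i$ are then finished.

If the bridge is completed instead, we know its last window. Later positions up to $i$ are raw if primed and finished otherwise. The raw symbols let us update the window, and hence compute the outputs.

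(3) By (1), the suffix shows which of the last $B+k$ positions begin a bridge. If any does, apply (2) to the last one. If none does, then none of the last $k$ positions lies in a bridge. In that case $i$ is raw exactly when $z_i$ is primed. If it is raw, all of the last $k$ positions are raw, since a raw interval follows a bridge, and they spell $u_i$. □

We now remove the raw positions one window at a time. Taking the windows in a fixed order is an idea familiar from the marker lemma of Krieger (1982).

**Lemma 7.** For each $t$ with $0\le t\le q$, some cascade maps every $x\in\Sigma^*$ to a draft of $x$ in which

1. no raw position has its window in $U_t$;
2. every position immediately following a raw interval has its window in $U_t$.

*Proof.* For $t=0$, prime every symbol. Then make the first $B$ positions finished, place a $0$-bridge after them, and leave the rest raw, as far as the string extends. Only positions $i\le2B$ change, and the new symbol at $i$ depends only on $x_1\cdots x_i$. So Lemma 4(2), with $e=\rtimes$, performs this step. Both conditions hold vacuously.

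Now suppose we have the draft for $t-1$. By Lemma 6(3), the raw positions with window $w_t$ are exactly the ends of the occurrences of a fixed finite set of patterns. These are the relevant suffixes of length $2B+k$, together with the relevant shorter prefixes preceded by $\rtimes$. All end in the primed last symbol of $w_t$. Star these positions by Lemma 4(1).

Call a star together with the maximal block of primed symbols after it a *piece*. The positions of a piece after the star are raw, and their windows lie outside $U_t$ by condition (1) for $t-1$. The position following a piece, if any, is another star or the start of an old finished interval. In either case its window lies in $U_t$, using condition (2) for $t-1$.

Rewrite each piece as follows, as far as it extends. The star and the next $B$ positions become finished, a $t$-bridge comes next, and the rest stays raw. Nothing changes more than $2B$ positions after the star. The window at the star is $w_t$, so the new symbol at distance $d$ depends only on the $d$ primed symbols after the star. Lemma 4(2), with $e=\star$, therefore writes these symbols. Here we let $\rho(v)$ be the last symbol of $v$ whenever $v$ contains an unprimed symbol, so that nothing outside the pieces changes. Finally replace $\star$ by $\varphi(w_t)$.

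After adjacent finished intervals are merged, the result is a draft. The old bridges are unchanged. A new bridge that is cut short meets either the end of the string or a finished position with window in $U_t$, so it stops exactly as Definition 6 requires. Every bridge follows at least $B$ finished positions, and every raw interval follows a complete bridge.

No raw position has window $w_t$ any longer, which gives (1). Each raw interval ends where an old one ended or just before a position that was starred, which gives (2). □

**Theorem 3.** Every length-preserving left-ISL function $f:\Sigma^*\to\Sigma^*$ satisfies $\mathrm{abs}(f)\le n+3$.

*Proof.* Lemma 7 with $t=q$ gives a draft with no raw positions. It remains to remove the bridges.

For each $c\in\Sigma$ in turn, star the positions that begin a bridge and hold $c'$. This is possible by Lemmas 6(1) and 4(1). No other bridge begins within $B$ positions after a star. By Lemma 6(2), the output at distance $d\le B$ from a star therefore depends only on $c$ and the $d$ symbols after the star. Write these outputs by Lemma 4(2), and replace $\star$ by $c$.

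This makes the bridges beginning with $c'$ finished and changes nothing else, so the result is again a draft. Once every $c$ has been treated, all positions are finished and the string is $f(x)$. □

Theorem 2 with $\Sigma_0=\Sigma$ and $p=n$ now gives the following.

**Corollary 2.** The maximum of $\mathrm{abs}(f)$ over all length-preserving left-ISL functions on $n\ge2$ segments lies between $n-1$ and $n+3$. The same bounds hold for the left-ISL$_k$ functions, for each fixed $k\ge2$.

## 8 Discussion and Conclusion

The two generalizations proposed by Wang and Jardine (2026), to larger windows and to more processes, are not independent. By Theorem 1, arbitrarily long compositions of simplex ISL₂ functions already contain every left-ISL$_k$ function, over the observed alphabet. Once the number of processes is unbounded, requiring each one to be simplex excludes no map that other left-ISL processes could compute. Nor can input–output data alone show that such a grammar needs an abstract segment.

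The situation changes if a derivation may not both insert and delete. Then abstract segments can be forced by the map itself. By Theorem 2, every odd number below $n$ is the exact requirement of some exchange rule. Still, by Theorem 3, a learner of length-preserving left-ISL maps can fix an inventory of $2n+3$ segments before it knows the window size.

Two questions remain open. First, Corollary 2 determines the worst case only to within four segments. Second, our constructions economize on segments and not on rules, and they give no guarantee of efficient learning. It would be useful to know how much longer a grammar must become when its abstract segments are removed, since this determines when a learner that prefers short grammars will posit them.
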